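# Secret Sharing and the Signs of Partial Information Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh proved that a measure of shared information that satisfies the Williams–Beer axioms and the pairwise secret sharing property must produce a negative partial information term. Under the same hypotheses, for finite random variables and measures invariant under relabeling, we determine exactly which terms can be kept nonnegative. They are the terms whose antichain consists only of singletons or of a single pair. One explicit measure keeps all of these nonnegative, while for every such measure each remaining term is unbounded below. Consequently, for three or more sources, shared information does not in general extend to a monotone supermodular function on any enlargement of the partial information lattice that preserves meets. We also show that, with $n$ sources, the worst-case size of a single negative term is $2^{\Theta(M)}$ times the entropy of the target, where $M=\binom{n}{\lfloor n/2\rfloor}$.

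**Keywords:** information decomposition, partial information lattice, local positivity, secret sharing

**MSC:** 94A17, 94A62

## 1. Introduction

In the framework of Williams and Beer [1], the information that sources $X_1,\dots,X_n$ carry about a target $S$ is split into *partial information terms*, one for each antichain of sets of sources. The terms are computed from a measure of shared information by Möbius inversion. They can be read as amounts of information only if they are nonnegative. For which terms can this be arranged?

Rauh [2] proposed to calibrate shared information on secret sharing schemes. If the target consists of two independent secrets, each shared perfectly, then several coalitions should share exactly the secrets that all of them can reconstruct. His main theorem says that this *pairwise secret sharing property* and the Williams–Beer axioms force a negative term. The proof uses the XOR example of [3, 4] and finds this term at the node $\{12\}\{13\}\{23\}$. Rauh suggested that a larger lattice, with nodes for higher order redundancy, might remove the problem.

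Later work has varied the hypotheses. Matthias, Makkeh, Wibral and Gutknecht [5] obtain the contradiction for every $n\ge3$ from the weaker independent identity property, and they prove that nonnegativity also conflicts with the target chain rule. Gutknecht [6] does the same for a source chain rule. Lyu, Clark and Raviv [7] show that terms assigned directly according to who can recover what do not determine the mutual information. See [8] for a survey. These results exclude a nonnegative decomposition as a whole, but they do not say how much of it can be saved.

Theorem 1 settles this under Rauh's hypotheses. A term can be nonnegative for all distributions if and only if its antichain consists only of singletons or of a single pair. This leaves $2^n-1+\binom n2$ terms: 10 of 18 for three sources, and 21 of 166 for four. Every other term is unbounded below, even if no sign condition is imposed anywhere else.

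The difficult nodes are those with two lower covers, such as $\{1\}\{23\}$ and $\{12\}\{13\}$. They are treated with a new, noisy example. Their negativity rules out a class of enlarged lattices that does accommodate the XOR example (Corollary 1). Theorem 2 shows that, under the same hypotheses, a single negative term can exceed the entropy of the target by a factor doubly exponential in $n$.

Section 2 recalls what is needed about secret sharing. Section 3 fixes the axioms and constructs a measure with as many nonnegative terms as possible. Section 4 proves the classification, Section 5 estimates the size of negative terms, and Section 6 discusses the consequences. The appendix gives a four-source obstruction that uses only the independent identity property in place of the secret sharing property.

## 2. Access structures and secret sharing schemes

All targets and sources take finitely many values, and logarithms are to base 2. Two random variables are *equivalent* if each is a function of the other. Write $X_A=(X_i)_{i\in A}$.

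**Definition 1.** An *access structure* $\mathcal A$ is a nonempty family of nonempty subsets of $\{1,\dots,n\}$ that is closed under supersets. Its members are called *authorized*. The structure consisting of all supersets of $B$ is denoted by ${\uparrow}B$.

An access structure is identified with the antichain of its minimal sets. Ordered by reverse inclusion, the access structures form the *partial information lattice*. The meet of two structures is their union, and the join is their intersection.

**Definition 2** ([2]). Random variables $S_1,\dots,S_l,X_1,\dots,X_n$ form a *combination of perfect secret sharing schemes* with access structures $\mathcal A_1,\dots,\mathcal A_l$ if
$$H(S_i|X_A)=0\ \text{ for }A\in\mathcal A_i,\qquad H\big(S_i\,\big|\,(S_j)_{j\ne i},X_A\big)=H(S_i)\ \text{ for }A\notin\mathcal A_i.$$

Taking $A=\emptyset$ shows that these secrets are independent. We also need to distribute dependent variables, using the standard construction for general access structures [9, 10].

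**Lemma 1.** *Let $V_1,\dots,V_r$ be functions of a random variable $W$, and let $\mathcal B_1,\dots,\mathcal B_r$ be access structures. There exist $X_1,\dots,X_n$ such that each $X_C$ is equivalent to $\big((V_j: C\in\mathcal B_j),K_C\big)$, where $K_C$ is independent of $W$.*

*Proof.* Let $V_j$ take values in a finite cyclic group. For each minimal set $A$ of $\mathcal B_j$, choose $|A|$ group elements uniformly subject to having sum $V_j$, and give one to each member of $A$. Make all these choices independently given $W$. Let $K_C$ list the elements held by $C$, omitting one for each pair $(j,A)$ with $A\subseteq C$. Given $W$, this list is uniformly distributed. Given $K_C$, each omitted element is equivalent to the corresponding $V_j$. ∎

We describe this construction as *sharing $V_j$ according to $\mathcal B_j$*.

## 3. Information decompositions with the secret sharing property

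A *measure of shared information* is a real function $I_\cap(S;Y_1,\dots,Y_k)$, $k\ge1$, of the joint distribution of its arguments, unchanged when the values of any variable are relabeled. This invariance is implicit in the proofs of [2, 4] and explicit in [5]. The *Williams–Beer axioms*, in the form used in [2], are:

- *Symmetry* in $Y_1,\dots,Y_k$.
- *Self-redundancy:* $I_\cap(S;Y)=I(S;Y)$.
- *Monotonicity:* $I_\cap(S;Y_1,\dots,Y_{k+1})\le I_\cap(S;Y_1,\dots,Y_k)$, with equality if some $Y_i$, $i\le k$, is a function of $Y_{k+1}$.

All measures below satisfy these axioms. Appending the $Y'_j$ and then deleting the $Y_i$ gives
$$I_\cap(S;Y_1,\dots,Y_k)\le I_\cap(S;Y'_1,\dots,Y'_l)\quad\text{if each }Y'_j\text{ determines some }Y_i.\tag{1}$$
In particular,
$$0\le I(S;Q)\le I_\cap(S;Y_1,\dots,Y_k)\le\min_iI(S;Y_i)\quad\text{if each }Y_i\text{ determines }Q.\tag{2}$$

Let $I_\cap(S;\mathcal A)$ be the value of $I_\cap$ on the variables $X_A$, where $A$ runs over the minimal sets of $\mathcal A$ or, equivalently, over all its sets. The partial information terms are defined by
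$$I_\cap(S;\mathcal A)=\sum_{\mathcal B\supseteq\mathcal A}I_\partial(S;\mathcal B).$$
For a given $\mathcal A$, we write $B_1,\dots,B_m$ for its maximal unauthorized sets. They are nonempty unless $\mathcal A$ is the bottom node, which consists of all nonempty sets. The following form of the Möbius inversion is standard.

**Lemma 2.** *If $\mathcal A$ is not the bottom node, then*
$$I_\partial(S;\mathcal A)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}g(J),\qquad g(J):=I_\cap\big(S;\mathcal A\cup\{B_j:j\in J\}\big).$$

*Proof.* Expand each $g(J)$ into partial information terms. The coefficient of $I_\partial(S;\mathcal B)$ is the sum of $(-1)^{|J|}$ over $J\subseteq\{j:B_j\in\mathcal B\}$. It vanishes unless $\mathcal B$ contains no $B_j$, that is, unless $\mathcal B=\mathcal A$. ∎

**Definition 3** ([2]). A measure has the *combined secret sharing property* if, for every combination as in Definition 2,
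$$I_\cap\big((S_1,\dots,S_l);X_{A_1},\dots,X_{A_k}\big)=\sum_{i:\ A_1,\dots,A_k\in\mathcal A_i}H(S_i).$$
It has the *pairwise secret sharing property* if this holds for $l=2$.

The pairwise property will be used only through the next lemma.

**Lemma 3.** *Assume the pairwise secret sharing property. Let $S$ be equivalent to $(U,V)$, with $U$ and $V$ independent. If each of $K$ and $L$ is independent of $S$, then $I_\cap\big(S;(U,K),(V,L)\big)=0$.*

*Proof.* The participants $(U,K)$ and $(V,L)$ form a combination with secrets $U,V$ and access structures ${\uparrow}\{1\},{\uparrow}\{2\}$. ∎

**Definition 4.** An access structure is *elementary* if all its minimal sets are singletons, or if it equals ${\uparrow}\{i,j\}$ for some $i\ne j$.

The first case occurs exactly when $m=1$. In the second case $m=2$.

To keep the elementary terms nonnegative, we apply the minimum of mutual informations to each step of a chain rule expansion. A *chain* is a sequence $U_0,\dots,U_l$ in which $U_0$ is constant, $U_l=S$, and each $U_{t-1}$ is a function of $U_t$. Define
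$$I_{\rm ch}(S;Y_1,\dots,Y_k)=\min_{\text{chains}}\ \sum_{t=1}^l\min_i I(U_t;Y_i|U_{t-1}).$$
The outer minimum exists because the alphabet of $S$ has finitely many partitions.

**Proposition 1.** *The measure $I_{\rm ch}$ satisfies the Williams–Beer axioms and the combined secret sharing property. Its terms at elementary access structures are nonnegative for all $n$ and all distributions.*

*Proof.* Invariance and symmetry are clear, and self-redundancy is the chain rule. Monotonicity, including its equality case, holds for each inner minimum.

For a combination of schemes, use the chain $U_t=(S_1,\dots,S_t)$. Then $I(U_t;X_A|U_{t-1})$ is at most $H(S_t)$ and vanishes for $A\notin\mathcal A_t$. This gives "$\le$" in Definition 3. The reverse inequality is (2), with $Q$ the list of secrets known to all of $A_1,\dots,A_k$.

The term at the bottom node is nonnegative by (2). The other terms with $m=1$ equal $g(\emptyset)-g(\{1\})\ge0$. For $\mathcal A={\uparrow}\{i,j\}$, put $P=X_{\{i,j\}}$, $Q=X_{B_1}$ and $R=X_{B_2}$. Choose a chain that is optimal for $(P,Q,R)$, and let $p_t,q_t,r_t$ be the three conditional mutual informations at step $t$. The same chain gives upper bounds for the pairs $(P,Q)$ and $(P,R)$. By Lemma 2,
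$$I_\partial(S;\mathcal A)\ge\sum_t\big[p_t-\min(p_t,q_t)-\min(p_t,r_t)+\min(p_t,q_t,r_t)\big].$$
Each bracket equals $p_t-\min\big(p_t,\max(q_t,r_t)\big)\ge0$. ∎

## 4. Incompatibility with positivity of single terms

No further term can be added to those of Proposition 1.

**Theorem 1.** *Let $\mathcal A$ be an access structure on $\{1,\dots,n\}$.*

1. *If $\mathcal A$ is not elementary, then for every measure that satisfies the Williams–Beer axioms and the pairwise secret sharing property,*
$$\inf I_\partial(S;\mathcal A)=-\infty,$$
*where the infimum is over all finite joint distributions of $S,X_1,\dots,X_n$.*
2. *If $\mathcal A$ is elementary, then $I_\partial(S;\mathcal A)$ is always nonnegative for the measure $I_{\rm ch}$, which satisfies these hypotheses.*

Part 2 is Proposition 1. For part 1, fix such a measure and a non-elementary $\mathcal A$. Then $m\ge2$.

### 4.1. At least three maximal unauthorized sets

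Here the XOR argument of [2, 4] can be transported to $\mathcal A$.

*Proof of Theorem 1 for $m\ge3$.* Let $q\ge m$ be prime, let $S=(S_1,S_2)$ be uniform on $\mathbb F_q^2$, and put $V_j=S_1+jS_2$. Any two of $V_1,\dots,V_m$ are independent and determine $S$. Share $S$ according to $\mathcal A$ and $V_j$ according to ${\uparrow}B_j$. Then $X_{B_j}$ is equivalent to $(V_j,K_{B_j})$.

By (2), $g(\emptyset)=2\log q$ and $g(\{j\})=\log q$. By (1) and Lemma 3, $g(J)=0$ for $|J|\ge2$. Hence $I_\partial(S;\mathcal A)=(2-m)\log q$, and $q$ can be arbitrarily large. ∎

### 4.2. Two maximal unauthorized sets

Lemma 1 attaches random keys to the variables it distributes, and the axioms do not say that $I_\cap$ ignores these keys. We therefore take a supremum over them. Fix a finite random variable $W$ of which $S$ is a function. For functions $P,Q$ of $W$, let
$$F(P,Q)=\sup_{K,L}I_\cap\big(S;(P,K),(Q,L)\big).$$
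Here $K$ and $L$ are finite variables, jointly distributed with $W$, each of which is separately independent of $W$.

The function $F$ is symmetric. By (1), it does not decrease when an argument is replaced by a variable that determines it. By (2), $0\le F(P,Q)\le I(S;Q)$, with equality on the right if $P$ determines $Q$.

**Lemma 4.** *Let $\mathcal A$ be non-elementary with $m=2$, and suppose that $I_\partial(\,\cdot\,;\mathcal A)\ge-\delta$ for all distributions. Then, for functions $P,Q,R,Z$ of $W$,*
$$F(R,Q)+I(S;Z)\le F(R,Z)+F\big((R,Z),Q\big)+\delta\quad\text{if }Q\text{ determines }Z,\tag{3}$$
$$F(R,Q)\le F(R,P)+I(S;Q|P)+\delta.\tag{4}$$

*Proof.* A structure ${\uparrow}A$ has $|A|$ maximal unauthorized sets. Since $\mathcal A$ is not elementary, it therefore has at least two minimal sets. The set $B_1\cup B_2$ is authorized, so at most one minimal set contains it. After renumbering $B_1,B_2$ if necessary, we can choose distinct minimal sets $A_1,A_2$ with $B_2\not\subseteq A_1$. Then
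$$\mathcal C=(\mathcal A\setminus\{A_1\})\cup\{B_2\}$$
is closed under supersets.

Let $K,L$ be admissible in the definition of $F$. Apply Lemma 1 to $(W,K,L)$, sharing

- $Z$ according to $\mathcal A\cup\{B_1\}$,
- $(Q,L)$ according to ${\uparrow}A_1$,
- $(R,K)$ according to $\mathcal C$.

The variables $X_{A_1},X_{A_2},X_{B_1},X_{B_2}$ are then equivalent to $Q$, $(R,Z)$, $Z$, $R$, respectively, each joined with a key independent of $W$. By (1),
$$g(\emptyset)\le F\big((R,Z),Q\big),\qquad g(\{1,2\})\le F(R,Z).$$
Every set in $\mathcal A\cup\{B_1\}$ determines $Z$, and every set in $\mathcal A\cup\{B_2\}$ determines $(R,K)$ or $(Q,L)$. Hence
$$g(\{1\})\ge I(S;Z),\qquad g(\{2\})\ge I_\cap\big(S;(R,K),(Q,L)\big).$$
By Lemma 2, $g(\{1\})+g(\{2\})\le g(\emptyset)+g(\{1,2\})+\delta$. Taking the supremum over $K,L$ gives (3).

For (4), apply (3) with $Z=P$ and with $(P,Q)$ in place of $Q$:
$$F(R,Q)\le F\big(R,(P,Q)\big)\le F(R,P)+I(S;P,Q)-I(S;P)+\delta.\qquad∎$$

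Inequality (4) is a relative of the triangle inequality for unique information in [11]. The following system will contradict (3) and (4).

**Example 1.** Let $q$ be even, and let $S=(S_1,S_2)$ be uniform on $\mathbb Z_q^2$. Let $D\in\{0,\dots,q-1\}$ be the residue of $S_1-S_2$, and let
$$T=S_2+\lfloor D/2\rfloor\pmod q$$
be a midpoint of $S_1$ and $S_2$. Then $T$ and $D$ are independent and uniform, and they determine $S$. Thus $S$ splits into two independent secrets in two different ways.

Let $G_1,G_2$ be independent standard Gaussians, independent of $S$, and let $G_3=(G_1+G_2)/\sqrt2$. For $\sigma>0$, put $N_i=\lfloor\sigma G_i\rfloor$. With addition modulo $q$, define
$$Y_1=S_1+N_1,\qquad Y_2=S_2+N_2,\qquad Y=(Y_1,Y_2),$$
$$Z_i=(D,\,S_1+N_i)\quad(i=1,2,3).$$
All of these are functions of the finite variable $W=\big(S,(N_i\bmod q)_{i\le3}\big)$. Moreover, $Z_1$ determines $Y_1$, and $Z_2$ determines $Y_2$.

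The pair $Y$ locates the midpoint about half a bit more precisely than $Z_1$ does. Yet passing from $Z_1$ to $Z_2$ through $Z_3$ costs less than a quarter of a bit. The next lemma makes this precise.

**Lemma 5.** *For suitable $\sigma$ and $q$,*
$$\eta:=I(T;Y)-I(S;Z_1|D)-I(S;Z_3|Z_1)-I(S;Z_2|Z_3)>0.$$

*Proof.* We use two standard bounds. An integer variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$, as one sees by adding an independent uniform variable on $[0,1)$. The coordinatewise integer part of a nondegenerate Gaussian vector has entropy at least the differential entropy of that vector, because a density on a unit cube has nonpositive differential entropy. Put $h=\frac12\log(2\pi e\sigma^2)$. Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform in $q$.

*The last two terms.* The variable $Z_i$ is independent of $(N_1,N_2,N_3)$. Given $Z_i$, the target $S$ is equivalent to $N_i\bmod q$, and $Z_j$ is equivalent to $(N_j-N_i)\bmod q$. Therefore
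$$I(S;Z_j|Z_i)\le I(N_i;N_j-N_i)=H(N_i)+H(N_j-N_i)-H(N_i,N_j).$$
For $(i,j)=(1,3)$ and $(3,2)$, the correlation of $G_i$ and $G_j$ is $\rho=1/\sqrt2$. Rounding changes standard deviations by a bounded amount, so the right side is at most
$$h+\big[h+\tfrac12\log(2-2\rho)\big]-\big[2h+\tfrac12\log(1-\rho^2)\big]+o(1)=\tfrac12\log\frac2{1+\rho}+o(1).$$

*The first two terms.* We have
$$I(T;Y)-I(S;Z_1|D)=H(N_1\bmod q)-H(T|Y).$$
By Fatou's lemma, $\liminf_{q\to\infty}H(N_1\bmod q)\ge H(N_1)\ge h$.

To bound $H(T|Y)$, write the residue of $Y_1-Y_2$ in $\{0,\dots,q-1\}$ as $\hat D=D+N_1-N_2-\kappa q$, with $\kappa\in\mathbb Z$. Since $D$ is uniform and independent of the noise, $\Pr(\kappa\ne0)\le\mathbb E|N_1-N_2|/q$, which tends to $0$ as $q\to\infty$. Modulo $q$,
$$Y_2+\lfloor\hat D/2\rfloor-T\equiv\Delta-\kappa q/2,\qquad \Delta:=N_2+\Big\lfloor\frac{D+N_1-N_2}2\Big\rfloor-\Big\lfloor\frac D2\Big\rfloor.$$
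Thus $H(T|Y)\le H(\Delta)+H(\kappa\bmod2)$. The integer $\Delta$ differs from $\sigma(G_1+G_2)/2$ by at most $2$, so $H(\Delta)\le h-\frac12+o(1)$.

Altogether,
$$\liminf_{\sigma\to\infty}\ \liminf_{q\to\infty}\ \eta\ \ge\ \frac12-\log\frac2{1+\rho}=\log\frac{1+\sqrt2}2>0.\qquad∎$$

*Proof of Theorem 1 for $m=2$.* Suppose that $I_\partial(\,\cdot\,;\mathcal A)\ge-\delta$ for all distributions, with $\delta$ finite. Take Example 1 with $\eta>0$. Lemma 3 gives $F(T,D)=0$. It also gives $F(Y_1,Y_2)=0$, by (1), since $Y_i$ is a function of $S_i$ and of noise independent of $S$. By Lemma 4,
$$\begin{aligned}
I(S;Y_2)=F(Y_2,Z_2)&\le F(Y_2,Z_1)+I(S;Z_2|Z_3)+I(S;Z_3|Z_1)+2\delta,\\
F(Y_2,Z_1)+I(S;Y_1)&\le F(Y_2,Y_1)+F(Y,Z_1)+\delta,\\
F(Y,Z_1)&\le F(T,D)+I(S;Y|T)+I(S;Z_1|D)+2\delta.
\end{aligned}$$
The first and third lines each use (4) twice. The second is (3) with $(R,Q,Z)=(Y_2,Z_1,Y_1)$.

The pairs $(S_1,Y_1)$ and $(S_2,Y_2)$ are independent, and $T$ is a function of $S$. Hence
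$$I(S;Y_1)+I(S;Y_2)=I(S;Y)=I(T;Y)+I(S;Y|T).$$
Adding the three inequalities now yields $\eta\le5\delta$.

The same argument applies to $\nu$ independent copies of Example 1. All functional relations and independences persist, and all mutual informations are multiplied by $\nu$. Thus $\nu\eta\le5\delta$ for every $\nu$, a contradiction. ∎

**Remark 1.** For $m\ge3$, the same distributions work for all measures. For $m=2$, the distribution that exhibits a negative term may depend on the measure.

A function $v$ on a lattice is *supermodular* if $v(x)+v(y)\le v(x\wedge y)+v(x\vee y)$.

**Corollary 1.** *Let $n\ge3$, and let $I_\cap$ satisfy the Williams–Beer axioms and the pairwise secret sharing property. For some distribution, there is no representation $I_\cap(S;\cdot)=v\circ\varphi$ in which $\varphi$ is a meet-preserving map from the partial information lattice to a lattice $\Lambda$ and $v$ is monotone and supermodular on $\Lambda$.*

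*Proof.* Let $\mathcal A$ be the node $\{1\}\{23\}$, which has $m=2$. Suppose that a representation exists, and put $x_j=\varphi(\mathcal A\cup\{B_j\})$. A meet-preserving map is monotone, so $x_1\vee x_2\le\varphi(\mathcal A)$. Hence
$$g(\{1\})+g(\{2\})\le v(x_1\wedge x_2)+v(x_1\vee x_2)\le g(\{1,2\})+g(\emptyset).$$
This says that $I_\partial(S;\mathcal A)\ge0$, which fails for some distribution by Theorem 1. ∎

## 5. The size of negative terms

In Theorem 1, the terms become large because the target does. We now compare them with $H(S)$. Let $M=\binom n{\lfloor n/2\rfloor}$. By Sperner's theorem, $m\le M$ for every access structure, and this value is attained.

**Theorem 2.** *Let $I_\cap$ satisfy the Williams–Beer axioms.*

1. *For every $\mathcal A$ and every distribution, $|I_\partial(S;\mathcal A)|\le2^{m-1}H(S)$.*
2. *Assume the pairwise secret sharing property. Let $n\ge8$ and $t=\lfloor M/48\rfloor$. For some $\mathcal A$ and some distribution with $H(S)>0$,*
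$$I_\partial(S;\mathcal A)\le-\tfrac17\big((12/7)^t-1\big)H(S).$$
3. *Assume the combined secret sharing property. For every $\mathcal A$ with $m\ge3$, there is a distribution with $H(S)>0$ and*
$$I_\partial(S;\mathcal A)\le-\frac{2^{m-2}}{(m-1)^2}H(S).$$

*Proof.* Part 1 follows from (2) and Lemma 2.

*Part 2.* Measure information in units of $\log47$. Let $\ell_1,\dots,\ell_{48}$ be the one-dimensional subspaces of $\mathbb F_{47}^2$, and let $E=(\mathbb F_{47}^2)^{\otimes t}$. Let $E_{a,b}\subset E$ be obtained by replacing the $a$th factor with $\ell_b$. Take $S$ to be a uniformly random linear form on $E$, so that $H(S)=2^t$, and let $V_{a,b}$ be its restriction to $E_{a,b}$. For $b\ne b'$ we have $E=E_{a,b}\oplus E_{a,b'}$. Hence $V_{a,b}$ and $V_{a,b'}$ are independent and determine $S$.

Let $\mathcal T$ consist of all sets with more than $\lfloor n/2\rfloor$ elements, and choose $48t$ distinct sets $B_{a,b}$ with exactly $\lfloor n/2\rfloor$ elements. Share $S$ according to $\mathcal T$ and $V_{a,b}$ according to ${\uparrow}B_{a,b}$. For $w\in\{0,1,\dots,48\}^t$, put
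$$\mathcal A_w=\mathcal T\cup\{B_{a,w_a}:w_a\ne0\},\qquad\mu(w)=I_\partial(S;\mathcal A_w).$$
Any other access structure containing $\mathcal T$ contains either a set $C$ with $X_C$ independent of $S$, or two sets $B_{a,b},B_{a,b'}$. By (1), (2) and Lemma 3, $I_\cap$ vanishes on that structure and on all structures containing it. Its partial information term therefore vanishes too. It follows that
$$\sum_{w':\ w'_a=w_a\text{ whenever }w_a\ne0}\mu(w')=I_\cap(S;\mathcal A_w)\in[0,2^t].\tag{5}$$

Let $z(w)$ be the number of zeros of $w$. If $z(w)=0$, every set in $\mathcal A_w$ determines the restriction of $S$ to $\ell_{w_1}\otimes\dots\otimes\ell_{w_t}$. Thus $\mu(w)\ge1$ for these $48^t$ words.

The indicator that $w$ vanishes on $J\subseteq\{1,\dots,t\}$ is $\prod_{a\in J}\big(1-\sum_{b=1}^{48}\mathbf 1[w_a=b]\big)$. Expanding this product into $49^{|J|}$ terms and applying (5) gives
$$\Big|\sum_w\binom{z(w)}j\mu(w)\Big|\le\binom tj49^j\,2^t.\tag{6}$$
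We now truncate inclusion–exclusion, as in the Bonferroni inequalities. Let $d=2\lfloor t/4\rfloor$ and $c(z)=\sum_{j\le d}(-1)^j\binom zj$. Then $c(0)=1$. Since $d$ is even, for $z\ge1$ we have
$$0\le c(z)=\binom{z-1}d\le\binom z{d+1}.$$
As $d\le t/2$, inequality (6) gives $\sum_wc(z(w))\mu(w)\le28^t$. Hence
$$\sum_{w:\ z(w)\ge1}c(z(w))\,\mu(w)\le28^t-48^t.$$
The weights in this sum are nonnegative. Since $t-d-1\le(t+1)/2$, their total is at most $\binom t{d+1}49^{t-d-1}\le7\cdot14^t$. So some $w$ satisfies
$$\mu(w)\le-\frac{48^t-28^t}{7\cdot14^t}=-\tfrac17\big((12/7)^t-1\big)2^t.$$

*Part 3.* Let $q\ge m$ be prime, and let $d$ be even with $2\le d\le m-1$. Let $S$ be uniform on $\mathbb F_q^d$. For $j\le m$, let $V_j$ be the class of $S$ modulo the span of $u_j=(1,j,\dots,j^{d-1})$. Share $S$ according to $\mathcal A$ and $V_j$ according to ${\uparrow}B_j$. We claim that
$$g(J)=\max(d-|J|,0)\log q.$$

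For $|J|\le1$ this follows from (2). For $2\le|J|\le d$, extend the linearly independent vectors $u_j$, $j\in J$, to a basis. The coordinates of $S$ in this basis are $d$ independent secrets. The variable $X_{B_j}$ consists of all of them except the coefficient of $u_j$, together with a key independent of $S$. So the $X_{B_j}$, $j\in J$, are the participants of a combination of perfect schemes. Definition 3 and (1) give the upper bound on $g(J)$, and (2) gives the lower bound. For $|J|>d$, the claim follows from (1).

By Lemma 2, $I_\partial(S;\mathcal A)/\log q$ is the coefficient of $x^{d-1}$ in $(1-x)^m(1-x)^{-2}$. Therefore
$$I_\partial(S;\mathcal A)=-\binom{m-2}{d-1}\log q=-\frac1{m-1}\binom{m-1}dH(S).$$
There are at most $(m-1)/2$ admissible values of $d$, and the corresponding numbers $\binom{m-1}d$ sum to $2^{m-2}-1\ge2^{m-3}$. The largest of them gives the bound. ∎

## 6. Discussion

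Under the pairwise secret sharing property, negativity reaches every part of the lattice outside the elementary nodes. The terms that can be protected are those that monotonicity already makes nonnegative, together with the synergy terms of single pairs.

Corollary 1 bears on Rauh's suggestion to enlarge the lattice. Cumulative sums of nonnegative weights on a finite lattice are monotone and supermodular. So is the dimension function on a lattice of subspaces, and this second kind of accounting does handle the XOR example. If each node is sent to the space of linear forms of $S$ known to all its sets, the three bits become three lines in a plane, and nothing is counted twice. The modified summation rule of [7] has a similar effect on that example. Corollary 1 shows that no meet-preserving enlargement of either kind works for all distributions of three sources, even if the lattice may depend on the distribution.

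The condition on meets cannot be omitted. Every nonnegative monotone function is a nonnegative combination of indicators of up-sets. It therefore has a nonnegative decomposition on the lattice of up-sets, ordered by reverse inclusion. In that lattice, however, $\{1\}\{2\}$ is no longer the meet of $\{1\}$ and $\{2\}$, so it no longer represents everything that the two sources have in common.

Kolchinsky [12] has argued that inclusion–exclusion should be given up in information decompositions. Example 1 is motivated by the fact that the Blackwell order is not a lattice [13], whose effect on Gaussian Blackwell redundancy is described in [14]. Corollary 1 shows that, for any measure satisfying Rauh's hypotheses, inclusion–exclusion fails even when weakened to supermodularity. The optimal constant in the exponent of Theorem 2, part 2, is not determined here.

## Appendix A. Four sources and the independent identity property

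The *independent identity property* [15] requires $I_\cap\big((U,V);U,V\big)=0$ for independent $U,V$. This is the conclusion of Lemma 3 without keys. It suffices for the conclusion of Corollary 1 when $n=4$, because the node below has $m=2$.

**Proposition 2.** *If $I_\cap$ satisfies the Williams–Beer axioms and the independent identity property, then the term at $\{1\}\{2\}\{34\}$ is negative for some four functions of a target consisting of three independent uniform bits.*

*Proof.* Let $S=(C,D,E)$ be the three bits. Write $f=I_\cap(S;\cdot)$, and denote joint variables by juxtaposition. If the claim fails, then Lemma 2 gives, for all functions $P,Q,U,V$ of $S$,
$$f(P,Q,U)+f(P,Q,V)\le f(P,Q,UV)+f(P,Q,U,V).\tag{7}$$

Let $A=\max(C,D)$ and $B=\min(C,D)$. These variables form a well-known violation of Ingleton's inequality (cf. [16]) and also occur in [6]. Put $(a,b)=(D,E)$ if $C=0$ and $(a,b)=(E,D)$ if $C=1$. Then $C,a,b$ are independent uniform bits that determine $S$, so $f(Ca,b)=0$. Moreover, $Ca$ determines $A$, and $Cb$ determines $B$. Apply (7), together with (1), to three choices of $(P,Q,U,V)$ in turn:

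- $(Cb,Cb,Ca,b)$ gives $f(Ca,Cb)\le1$.
- $(Cb,Cb,A,C)$ gives $f(A,Cb)+1\le f(Ca,Cb)+f(A,C)$. Hence $f(A,Cb)\le f(A,C)$.
- $(A,A,B,C)$ gives $f(A,B)+f(A,C)\le f(A,Cb)+f(A,B,C)$. Hence $f(A,B)\le f(A,B,C)$.

Exchanging $C$ and $D$ gives $f(A,B)\le f(A,B,D)$. Now (7) for $(A,B,C,D)$ yields $f(A,B)\le f(C,D)\le f(C,DE)=0$. But (7) for $(S,S,A,B)$ yields $f(A,B)\ge I(A;B)>0$. ∎
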